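\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hbS}{\hat{\mathbf{S}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ep}{\epsilon}
\newcommand{\QA}{\textnormal{QA}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Private Multi-Group Aggregation:\\ A Short Proof of the Q\&A Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private multi-group aggregation (PMGA), in which a server estimates
the total value held by each of $k$ groups while the users conceal their group
membership. Naim, D'Oliveira, and El Rouayheb introduced the Query and Aggregate
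(Q\&A) scheme for this task. Their main theorem gives its communication cost,
its exact privacy level, and its exact mean square error.

We give a short, self-contained proof of the whole theorem. Once a user's data
are fixed, every entry of the vector that the server decodes is uniform noise,
except that one entry is replaced by the true value when a biased coin lands
heads. The mean and the expected squared length of this vector can be read off,
and they determine the error. No cross moment or second moment of the true
aggregate has to be computed.
\end{abstract}

\begin{IEEEkeywords}
Local differential privacy, aggregation, randomized response.
\end{IEEEkeywords}

\section{Introduction}

We consider a server that collects numbers from many users and needs a separate
total for each group in the population. Membership in a group may be more
sensitive than the number itself. For example, employees may be glad to rate
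their workplace, and the employer may want the ratings broken down by disability
status, although nobody wishes to disclose that status.

Naim, D'Oliveira, and El Rouayheb \cite{NDE} formalized this as Private
Multi-Group Aggregation (PMGA), and proposed the Query and Aggregate (Q\&A)
scheme, whose messages do not grow with the number of groups. The scheme is easy
to describe, but its error is given by an intricate formula with a long
derivation. Our objective is a proof that is short and that shows where this
formula comes from.

\subsection{Related Work}

The closest work is \cite[Appendix A]{NDE}, which contains the only earlier
proof of the theorem that we know of. It obtains the error by expanding the
second moments of the true and the estimated aggregates. We retain, and reprove,
its observation that the decoded entries outside the user's own group are
uniform.

The two other ingredients of our proof are standard. The first is that
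randomized response \cite{Warner} can be carried out by tossing a coin and
reporting either the truth or a uniform sample. This form is used, for instance,
by Balle, Bell, Gasc\'on, and Nissim \cite{BBGN}, who call the uniform part a
privacy blanket. The second is to hold the data fixed and add variances over the
users. This is the usual way to analyze locally private frequency estimators,
\textit{e.g.}, \cite{WBLJ}, and Juarez and Korolova \cite{JK} apply it to group
means for mechanisms that report a noisy group. Other work on statistics with
locally private groups includes \cite{FR,Raab}. Our proof does not invoke any
result from these papers.

\subsection{Contributions}

We prove \cite[Theorem 1]{NDE} for the original scheme and its full range of
parameters. The simplification is in the accuracy claim, which takes up most of
the original proof. Six moment formulas, three of them for sums over the whole
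population, are replaced by two one-line formulas for a single user. The privacy
argument is a condensed form of the one in \cite{NDE}. Along the way, we obtain
the exact error for every fixed data set, and an explicit constant in the order
bound.

\subsection{Paper Organization}

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:main} states
the theorem. Section~\ref{sec:scheme} shows the argument on a small example and
then defines the general scheme. Section~\ref{sec:comparison} compares the two
proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in the
Appendix.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and take $\log$ in base $2$. The $g$th standard
basis vector of $\mathbb{R}^k$ is $\be_g$, and column $a$ of a matrix $q$ is
$q(:,a)$. For a random vector $X$ and the Euclidean norm, we put
\[
\Var(X):=\E\|X-\E X\|^2=\E\|X\|^2-\|\E X\|^2 .
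\]
This is the sum of the variances of the coordinates, so it is additive over
independent vectors.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \cite{NDE}. User $i\in[n]$ has a group $G_i\in[k]$, where
$k\ge2$, and a value $V_i\in\cV:=\{\pm1,\dots,\pm m\}$. The pairs $(G_i,V_i)$
are i.i.d., and a member of group $g$ has value $v$ with probability $p_g(v)$.
The group and value distributions are arbitrary and are held fixed throughout.
As in \cite{NDE}, we take $p_g(v)>0$. This serves only to avoid zero
denominators.

Each user has a public query $Q_i$ and sends one answer $A_i$. From these, the
server forms an estimate $\hbS$ of the vector of group totals
\[
\bS=\sum_{i\in[n]}V_i\,\be_{G_i}.
\]
A scheme is judged by three quantities.

\begin{enumerate}[label=\textbf{(\roman*)},wide,labelindent=0pt]
\item \textbf{\emph{Communication:}} The cost per user is the logarithm of the
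number of possible answers. Following \cite{NDE}, the queries are assigned in
advance and are not counted.

\item \textbf{\emph{Accuracy:}} The relative mean square error is
$\Er:=n^{-2}\,\E\|\hbS-\bS\|^2$.

\item \textbf{\emph{Privacy:}} An answer should reveal little about the group,
even to someone who knows the query and the distributions.
\end{enumerate}

\begin{definition}
A scheme is $\ep$-locally differentially private ($\ep$-LDP) for the group if
\begin{multline}
\label{eq:ldp}
\Pr(A_i=a\mid G_i=g,Q_i=q)\\ \le e^{\ep}\Pr(A_i=a\mid G_i=g',Q_i=q)
\end{multline}
for all groups $g,g'$, queries $q$, and answers $a$. Both probabilities average
over the user's value and private randomness. The least such $\ep\ge0$ is the
\emph{privacy level}.
\end{definition}

\section{Main Results}
\label{sec:main}

\textit{\textbf{Query and Aggregate (Q\&A) Scheme:}} A query is a matrix with
one row per group, and each row lists $\cV$ in a random order. The user alters
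their value with probability $\lambda$, locates the result in their own row, and
names that column. The server adds up the named columns and rescales the sum.
Section~\ref{sec:general} gives the formal definition.

\begin{theorem}[{Q\&A Scheme, \cite[Theorem 1]{NDE}}]
\label{thm:QA}
For every PMGA instance and every $\lambda\in[0,\frac{2m-1}{2m})$, the following
hold for the Q\&A scheme.
\begin{enumerate}
\item Each user sends $\log(2m)$ bits.

\item The privacy level $\ep_\QA$ is given by
\begin{equation}
\label{eq:privacy}
e^{\ep_\QA}=\max_{\substack{v,v'\in\cV\\ g\ne g'}}
\frac{(2m(1-\lambda)-1)p_g(v)+\lambda}{(2m(1-\lambda)-1)p_{g'}(v')+\lambda}.
\end{equation}

\item The estimate is unbiased, and $\Er_\QA=\alpha/n$ with
\begin{multline}
\label{eq:alpha}
\alpha=\frac{2m\lambda\,\E[V_1^2]}{2m-2m\lambda-1}\\
+\frac{(4m^2-1)(m+1)[(2m-1)(k-1)+2m\lambda]}{6(2m-2m\lambda-1)^2}.
\end{multline}
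Moreover, $\Er_\QA=\cO(km^4/n)$ for any fixed privacy requirement $\ep>0$.
Precisely, the scheme is $\ep$-LDP at
$\lambda=\lambda_\ep:=\frac{2m-1}{2m-1+e^\ep}$, and for all
$\lambda\le\lambda_\ep$,
\begin{equation}
\label{eq:order}
\Er_\QA\le\frac{km^2}{n}\left(1+\frac{2m}{e^\ep-1}\right)^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}[The order bound]
The statement in \cite{NDE} gives $\cO(km^4/n)$ without qualification. The
constant cannot be uniform in $\lambda$, because \eqref{eq:alpha} diverges as
$\lambda\to\frac{2m-1}{2m}$. The proof in \cite{NDE} obtains the bound by
setting $\lambda=\lambda_\ep$, and \eqref{eq:order} includes that case. It also
covers any fixed $\lambda$ as $m$ grows, since an admissible $\lambda$ is below
$\lambda_\ep$ for some $\ep>0$, and $\lambda_\ep$ increases with $m$.
\end{remark}

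\section{The Query and Aggregate (Q\&A) Scheme}
\label{sec:scheme}

We first run the argument in the smallest case, and then recall the general
scheme of \cite{NDE}.

\subsection{1-bit Example}

Let $k=2$ and $\cV=\{-1,+1\}$. The two rows of the query are independently
$(-1,+1)$ or $(+1,-1)$, with equal probability. Take a user in group $1$ with
value $v$. Flipping $v$ with probability $\lambda$ is the same as keeping it
with probability $c=1-2\lambda$, and otherwise drawing a fair sign.

\subsubsection*{\textbf{Accuracy}}
The user never looks at row $2$. Hence, with $U_1,U_2$ fair signs, the named
column is distributed as
\[
Y=\begin{cases}
(v,U_2)^\top&\text{with probability }c,\\
(U_1,U_2)^\top&\text{with probability }1-c.
\end{cases}
\]
So $Y/c$ has mean $(v,0)^\top$, which is exactly what this user adds to $\bS$.
Its squared length is always $2/c^2$, and therefore $\Var(Y/c)=2/c^2-1$. Adding
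over the users gives $\alpha=2/c^2-1$.

\subsubsection*{\textbf{Privacy}}
A member of group $g$ names column $a$ of the query $q$ with probability
$c\,p_g(q(g,a))+\lambda$. Comparing the two rows gives \eqref{eq:privacy}.

\subsubsection*{\textbf{Communication}}
Naming one of two columns takes one bit.

\subsection{The General Q\&A Scheme}
\label{sec:general}

The random choices below are made independently for different users.

\begin{enumerate}[wide,labelindent=0pt]
\item \textbf{Queries:} Let $\cQ$ be the set of $k\times2m$ matrices in which
every row is an ordering of $\cV$. The query $Q_i$ is uniform on $\cQ$ and
independent of the data. Thus, its rows are independent uniform orderings.

\item \textbf{User's Answer:} Independently of the query, the user draws
$\mathring V_i$. It equals $V_i$ with probability $1-\lambda$, and each other
element of $\cV$ with probability $\frac{\lambda}{2m-1}$. The answer is the
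unique $A_i\in[2m]$ with $Q_i(G_i,A_i)=\mathring V_i$.

\item \textbf{Server's Estimation:} With $Y_i:=Q_i(:,A_i)$, the output is
\begin{equation}
\label{eq:estimator}
\hbS_\QA=\frac1c\sum_{i\in[n]}Y_i,\qquad
c:=\frac{2m-2m\lambda-1}{2m-1}\in(0,1].
\end{equation}
\end{enumerate}

\section{Comparison of the Two Proofs}
\label{sec:comparison}

The proof in \cite{NDE} averages over the data first. With $X_i=V_i\be_{G_i}$,
it derives the distributions of $X_i(j)$ and $Y_i(j)$ for each group $j$. It
then computes the expectations of
\begin{gather*}
X_i(j),\qquad Y_i(j),\qquad X_i(j)Y_i(j),\\
\Big(\sum_iX_i(j)\Big)^2,\quad\Big(\sum_iY_i(j)\Big)^2,\quad
\sum_{i,l}Y_i(j)X_l(j).
\end{gather*}
These depend on the group probabilities and on the conditional moments of the
values. The last three contain terms of order $n^2$, which cancel when they are
combined.

We average over the data last. The aggregate is then a constant, so the error is
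a variance and the terms of order $n^2$ never arise. The group and value
distributions enter only at the final step, through $\E[V_1^2]$. The coin also
explains the formula, which takes the form
\begin{equation}
\label{eq:short}
\alpha=\Big(\frac1c-1\Big)\E[V_1^2]+\frac{(k-c)\sigma^2}{c^2},
\end{equation}
where $\sigma^2$ is the variance of a uniform element of $\cV$. The first term
is the cost of keeping each value only with probability $c$. The second is the
cost of the noise entries, of which a column has $k-c$ on average.

\begin{remark}[Fixed data]
Equation \eqref{eq:fixed} in the Appendix holds for every assignment of groups
and values. Hence the accuracy claim needs neither independent nor identically
distributed data, provided $\E[V_1^2]$ is replaced by $\frac1n\sum_i\E[V_i^2]$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We proved the Q\&A theorem by reading the server's scaling constant $c$ as the
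probability that a user's value is kept. The error then follows from two moments
of one column. Whether the resulting trade-off is the best possible for PMGA is
a question raised in \cite{NDE} that we have not addressed.

\appendix[The Q\&A Scheme: Proof of Theorem~\ref{thm:QA}]

By \eqref{eq:estimator}, we have $\frac{1-c}{2m}=\frac{\lambda}{2m-1}$ and
$c+\frac{1-c}{2m}=1-\lambda$. So $\mathring V_i$ can be generated by a coin
toss: \emph{with probability $c$ keep $V_i$, and otherwise draw a uniform
element of $\cV$.} A uniform element of $\cV$ has mean $0$ and second moment
\[
\sigma^2=\frac1m\sum_{t=1}^m t^2=\frac{(m+1)(2m+1)}{6}.
\]

\begin{enumerate}[wide,labelindent=0pt]
\item \textbf{Communication:} There are $2m$ possible answers.

\item \textbf{Privacy:} Given group $g$ and query $q$, the answer is $a$ exactly
when $\mathring V_i=q(g,a)$. By the coin toss,
\begin{equation}
\label{eq:answer}
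\Pr(A_i=a\mid G_i=g,Q_i=q)=c\,p_g(q(g,a))+\frac{\lambda}{2m-1}.
\end{equation}
For $g\ne g'$, the pair $(q(g,a),q(g',a))$ takes every value in $\cV^2$ as $q$
ranges over $\cQ$. Multiplying \eqref{eq:answer} by $2m-1$, we see that the
largest ratio of the probabilities in \eqref{eq:ldp} with $g\ne g'$ is the right
side of \eqref{eq:privacy}. It is at least $1$, because each ratio occurs
together with its reciprocal, so the case $g=g'$ adds nothing.

\item \textbf{Accuracy:} Condition on all the data,
$(G_i,V_i)=(g_i,v_i)$ for $i\in[n]$. Entry $g_i$ of $Y_i$ is $\mathring V_i$,
which is $v_i$ with probability $c$ and uniform otherwise. The other $k-1$
entries are uniform, because $A_i$ is determined by $\mathring V_i$ and row
$g_i$, and is therefore independent of the other rows. Hence
\begin{equation}
\label{eq:moments}
\E Y_i=c\,v_i\be_{g_i},\qquad \E\|Y_i\|^2=c\,v_i^2+(k-c)\sigma^2.
\end{equation}
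The first identity gives $\E\hbS_\QA=\bS$. Since the $Y_i$ are independent,
\begin{align}
\E\|\hbS_\QA-\bS\|^2
&=\frac1{c^2}\sum_{i\in[n]}\left(\E\|Y_i\|^2-\|\E Y_i\|^2\right)\nonumber\\
&=\sum_{i\in[n]}\left[\Big(\frac1c-1\Big)v_i^2
+\frac{(k-c)\sigma^2}{c^2}\right].\label{eq:fixed}
\end{align}
Averaging over the data gives unbiasedness, and $\Er_\QA=\alpha/n$ with $\alpha$
as in \eqref{eq:short}. This is \eqref{eq:alpha}, because
\begin{align*}
\frac1c-1&=\frac{2m\lambda}{2m-2m\lambda-1},\\
\frac{k-c}{c^2}&=\frac{(2m-1)[(2m-1)(k-1)+2m\lambda]}{(2m-2m\lambda-1)^2}.
\end{align*}

It remains to check the order bound. The probabilities \eqref{eq:answer} lie
between $\frac{\lambda}{2m-1}$ and $1-\lambda$. At $\lambda=\lambda_\ep$ the
second of these is $e^\ep$ times the first, so the scheme is $\ep$-LDP. Since
$\|Y_i\|^2\le km^2$, the first line of \eqref{eq:fixed} gives
$\Er_\QA\le km^2/(nc^2)$. Finally, $\lambda\le\lambda_\ep$ is equivalent to
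$\frac1c\le1+\frac{2m}{e^\ep-1}$, which proves \eqref{eq:order}.
\hfill$\blacksquare$
\end{enumerate}

\end{document}
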